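# FedTIE: The Local Sample Threshold for Baseline Sharing under Dual Heterogeneity via Latent Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semiparametric mixture framework FedSPM, each client mixes $C$ client-specific exponential tilts of one unknown baseline distribution. The baseline is how clients share information about their features. We ask whether it can be learned from many clients that each hold only a few samples. We first show that the empirical likelihood baseline of FedSPM is inconsistent whenever local sample sizes are bounded. We then show that, up to logarithmic factors, the minimax risk is $(1+m_+)^{-1/2}$, where $m_+$ counts only the clients with at least $C+1$ samples. If all $m$ clients hold between $2$ and $C$ samples, consistent estimation remains possible, but the optimal risk is $(\log m)^{-\Theta(1)}$. One additional sample per client therefore turns a logarithmic rate into a nearly parametric one. The threshold does not depend on the embedding dimension, and the baseline need not be smooth.

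## 1 Introduction

Routing-prediction federated learning (FL) sends each query to the client whose data it best matches [1, 2]. To allow for latent subpopulations, FedSPM [1] models each client as a mixture of $C$ components. A density ratio model (DRM) [3] links all components to a nonparametric baseline $G$, which is fitted to the pooled data by empirical likelihood (EL) [4].

This design suggests that recruiting more clients will reveal $G$. However, with a $d$-dimensional embedding, each new client also brings $C(d+1)-1$ unknown parameters, and a personal device may hold only a handful of records. We therefore ask: *how many samples must a client hold before it helps to learn the shared baseline?*

Existing theory does not settle this. The analysis in [1] concerns optimization on a fixed dataset. Efficiency results for a small sample under a DRM rely on a much larger auxiliary sample [5, 6], and [5] notes that a growing number of comparable samples falls outside its setting. For $C=1$, client parameters can be removed by conditioning on a sufficient statistic [7], but this device does not extend to mixtures. Functional differencing [8] treats finite-dimensional common parameters, under conditions that must be checked for each model.

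We show that the answer is $C+1$. Among $C+1$ samples, two must come from the same component. Although this tie is unobserved, it imposes a differential equation that determines the baseline stably. Our contributions are as follows:

- We prove that the EL baseline is inconsistent under bounded local sample sizes, whichever stationary point is used (Theorem 1).
- We determine the minimax risk up to logarithms for arbitrary bounded, unequal sample sizes, and attain it with a moment-based estimator, FedTIE (Theorem 2).
- We prove that two samples per client give consistency for every $C$, at a logarithmic rate (Theorem 3).

## 2 Method

**Problem formulation.** There are $m\ge3$ clients with deterministic sample sizes $1\le n_i\le\bar n$. The number of components $C$ and the routing encoder $h:\mathcal X\to\mathcal Z:=[-1,1]^d$ are fixed and known. The encoder is shared across components, as in the $1\times$ variant of [1]. We write $G\varphi:=\int\varphi\,dG$.

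### 2.1 Semiparametric Mixture Model with Many Clients

For a distribution $G$ on $\mathcal X$, define
$$\gamma_G(\xi):=-\log\int e^{\xi^\top h}dG,\qquad dG_\xi:=e^{\gamma_G(\xi)+\xi^\top h}\,dG .$$
Each client independently draws $(\pi_i,\xi_{i1},\dots,\xi_{iC})$ from an unknown population law $\Pi$. It then draws $n_i$ independent inputs
$$x_{ij}\sim\sum_{c=1}^C\pi_{ic}\,G_{\xi_{ic}}.$$
Let $\mathbb S$ be the simplex of mixing weights, with its uniform probability measure.

**Assumption 1 (Baseline).** $Gh=0$, and the law of $h$ under $G$ is at least $\kappa$ times Lebesgue measure on $\mathcal Z$.

**Assumption 2 (Client population).** There is a compact convex set $\Xi\subset\{|\xi|\le1/\kappa\}$, containing a ball of radius $\kappa$, such that $\Pi$ is supported on $\mathbb S\times\Xi^C$. On this set, $\Pi$ has a $1/\kappa$-Lipschitz density $f$ with $\kappa\le f\le1/\kappa$.

The condition $Gh=0$ is a normalization, since any tilt of $G$ can serve as the baseline. Both $\Xi$ and $f$ are unknown. Let $\mathcal M_\kappa$ be the class of pairs $(G,\Pi)$ satisfying the two assumptions, and fix $\kappa>0$ with $\mathcal M_{2\kappa}\neq\emptyset$. The minimax risk is
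$$\mathfrak R:=\inf_{\widehat G}\ \sup_{(G,\Pi)\in\mathcal M_\kappa}\ \sup_{|\varphi|\le1}\ \mathbb E\,|\widehat G\varphi-G\varphi| .$$
For comparison, $m$ direct draws from $G$ would give risk of order $m^{-1/2}$.

**Remark 1 (Labels and routing).** Our estimator ignores labels, so its guarantees hold under any predictive model. The lower bound also holds in the labeled model, where labels may be independent noise. Routing scores depend on $G$ through the intercepts $\gamma_G(\xi)$, which correspond to $\varphi\propto e^{\xi^\top h}$.

### 2.2 Inconsistency of the EL Baseline

Write $h_{ij}:=h(x_{ij})$. Given responsibilities $w_{ijc}\ge0$ with $\sum_cw_{ijc}=1$, let $\tau_{ic}:=\sum_jw_{ijc}$. The M-step of FedSPM maximizes
$$\widetilde Q_2=\sum_{i,j,c}w_{ijc}(\gamma_{ic}+\xi_{ic}^\top h_{ij})+\sum_{i,j}\log r_{ij},\qquad r_{ij}:=\Big(\sum_{i',c}\tau_{i'c}e^{\gamma_{i'c}+\xi_{i'c}^\top h_{ij}}\Big)^{-1}.$$
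An *EL baseline* is the distribution proportional to $\sum_{i,j} r_{ij}\delta_{x_{ij}}$ at a stationary point of $\widetilde Q_2$ in $(\gamma,\xi)$, or any exponential tilt of it. The responsibilities are arbitrary, so this covers every fixed point of the EM algorithm, with or without labels.

**Theorem 1.** Let $(G,\Pi)\in\mathcal M_\kappa$, and suppose that $h$ has a Lebesgue density under $G$. Almost surely, there is no sequence of EL baselines, along any subsequence $m\to\infty$, under which the law of $h$ converges weakly to its law under $G$.

This is a Neyman–Scott effect [9]: the fitted tilts absorb local sampling noise, and the baseline compensates. The proof is in App. B.3.

### 2.3 Federated Estimation

The embeddings of $n$ samples from one client have joint law $P^{(n)}$, whose density relative to $n$ independent baseline embeddings is
$$L_n(z_1,\dots,z_n):=\mathbb E_\Pi\prod_{j=1}^n\sum_c\pi_ce^{\gamma_G(\xi_c)+\xi_c^\top z_j}.$$
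Put $\ell:=L_1$. Each pooled input has law $\ell(h)\,dG$, so it suffices to learn $\ell$ and reweight. For laws on $\mathcal Z^n$, define
$$\mathsf d_k(P,P'):=\sup\{|Pp-P'p|:\ p\text{ a polynomial},\ \deg p\le k,\ \|p\|_\infty\le1\}.$$
With $k:=\lceil(\log m)^2\rceil$, **FedTIE of order $n$** has three steps.

***Local step.*** Each client with $n_i\ge n$ evaluates all monomials of degree at most $k$ in its first $n$ embeddings. The server needs only their averages, which are the moments of an empirical law $\widehat P^{(n)}$.

***Server step.*** The server finds $(\widetilde G,\widetilde\Pi)\in\mathcal M_\kappa$ minimizing $\mathsf d_k(\widetilde P^{(n)},\widehat P^{(n)})$ to within $1/m$. It broadcasts the corresponding function $\tilde\ell$.

***Reweighting.*** The estimate $\widehat G$ gives $x_{ij}$ mass proportional to $1/\tilde\ell(h_{ij})$.

### 2.4 Convergence Analysis

Throughout, $A,B,b>0$ depend only on $(d,C,\bar n,\kappa)$ and may change between occurrences.

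**Theorem 2.** Let $m_+:=\#\{i:n_i\ge C+1\}$. Then
$$\frac{b\,(\log m)^{-A}}{\sqrt{1+m_+}}\ \le\ \mathfrak R\ \le\ \frac{B\,(\log m)^{A}}{\sqrt{1+m_+}} .$$
For $m_+\ge1$, FedTIE of order $C+1$ attains the upper bound.

**Theorem 3.** If every $n_i\ge2$, FedTIE of order $2$ has risk at most $B\log\log m/\log m$.

For equal sample sizes $n_i=n$, the three theorems give:

| Samples per client | Minimax risk | EL baseline |
|---|---|---|
| $2\le n\le C$ | $(\log m)^{-\Theta(1)}$ | inconsistent |
| $n\ge C+1$ | $m^{-1/2}$, up to logarithms | inconsistent |

Adding polynomially many clients with at most $C$ samples improves the risk by at most logarithmic factors. Counting parameters does not predict the threshold. For $d=1$ and $C\ge3$, a client with $C+1$ samples has fewer scalar observations than unknown parameters, yet such clients suffice for a nearly parametric rate.

**Remark 2 (Why $C+1$).** Take $d=1$ and let $\Delta(s):=\prod_{j<l}(s_j-s_l)$. This polynomial vanishes at the latent tilts of any $C+1$ samples from one client. Hence $\Delta(\partial)L_{C+1}=0$ for every $\Pi$. The main work is to show that this equation has no nontrivial infinitesimal deformation in the baseline direction. With $C$ samples there is no such constraint, and a small change in $\Pi$ can hide a change in $G$ to exponential accuracy.

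The proofs are in App. B.4.

## 3 Conclusion

In the FedSPM feature model, a client contributes to the baseline at a polynomial rate exactly when it holds more samples than components. EL does not achieve this rate, whereas matching within-client moments does. Our upper bounds assume a fixed encoder and are statistical: we do not claim that the server step is computationally efficient, and one constant comes from a compactness argument. The exact logarithmic factors and upper bounds for learned encoders remain open.

## References

[1] Z. Wang, P. Li, G. Yang, Q. Zhang. FedSPM: Routing-enabled federated learning under dual heterogeneity via semiparametric mixture. arXiv:2607.04085, 2026.

[2] Z. Wang, X. Zhang, X. Zhang, Y. Liu, Q. Zhang. Beyond aggregation: Guiding clients in heterogeneous federated learning. *ICLR*, 2026.

[3] J. A. Anderson. Multivariate logistic compounds. *Biometrika*, 1979.

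[4] A. B. Owen. Empirical likelihood ratio confidence regions. *Ann. Statist.*, 1990.

[5] A. G. Zhang, J. Chen. Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103, 2023.

[6] Y.-C. Chen. On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610, 2026.

[7] E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. *JRSS B*, 1970.

[8] S. Bonhomme. Functional differencing. *Econometrica*, 2012.

[9] J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[10] J. Kiefer, J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, 1956.

[11] B. G. Lindsay. Moment matrices: Applications in mixtures. *Ann. Statist.*, 1989.

[12] R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

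[13] É. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 2022.

[14] J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 1995.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[16] D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory*, 1974.

## A Related Work on Incidental Parameters and Mixtures

Treating incidental parameters as draws from an unknown law goes back to Kiefer and Wolfowitz [10]. Removing that law with an annihilating operator is the principle of functional differencing [8]. The closest precursor of our identity is due to Lindsay [11], who used a vanishing moment determinant to estimate the common variance of a single finite Gaussian mixture. Here every client has its own mixture, and the common parameter is an entire distribution. The grouped-sample thresholds of [12] concern a different design, in which each group comes from one of finitely many shared components.

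Three proof strategies are borrowed. Analytic continuation from two coordinates, with logarithmic rates, appears in deconvolution with unknown noise [13]. Deriving an inverse bound from linearized identifiability by compactness is standard for mixtures [14]. Lower bounds by moment matching follow [15].

## B Mathematical Details

Lemma 1 converts moment errors into errors in a functional equation. Lemma 2 inverts that equation for two samples, with a logarithmic modulus. Lemmas 3 and 4 give a Lipschitz inverse for $C+1$ samples. Lemma 5 constructs the alternatives for the lower bound.

### B.1 Additional Notations

In Lemmas 1–4 only the law of $h$ matters, so we take $\mathcal X=\mathcal Z$ and $h$ the identity. The class $\mathcal M_\kappa$ is then sequentially compact, with $G$ converging weakly and $\Pi$ in total variation. To see this, apply Blaschke selection to $\Xi$ and Arzelà–Ascoli to Lipschitz extensions of $f$. Averaging over relabelings, we may also assume that $f$ is symmetric in the components. Define
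$$\mu:=\sum_c\pi_ce^{\gamma_G(\xi_c)}\delta_{\xi_c},\qquad\Lambda_n:=\mathbb E_\Pi\,\mu^{\otimes n},\qquad\text{so that}\quad L_n(z)=\int e^{\sum_js_j^\top z_j}\Lambda_n(ds).$$
The measures $\Lambda_n$ have uniformly bounded mass and support, and $\operatorname{Re}\ell\ge b$ on a fixed complex neighborhood of $\mathcal Z$.

Tildes denote a second pair in $\mathcal M_\kappa$. Put
$$u:=\tilde\ell/\ell,\qquad D_n:=\widetilde L_n-L_n\prod_ju(z_j),\qquad \log u(z)=a_0+a_1^\top z+v(z),$$
where $v(0)=0$ and $\nabla v(0)=0$. These functions are holomorphic and uniformly bounded on fixed neighborhoods of their real domains.

We use two classical facts.

- **(P1)** On a convex body in $\mathbb R^N$ with bounded diameter and inradius bounded below, a polynomial of degree at most $k$ satisfies $\|\nabla p\|_\infty\le Bk^2\|p\|_\infty$ [16]. Integrating near a maximizer gives $\|p\|_\infty\le Bk^N\|p\|_{L^2}$.
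- **(P2)** A function that is holomorphic and uniformly bounded on a fixed neighborhood of a cube is within $Be^{-bk}$ of a polynomial of degree $k$, in any fixed $C^r$ norm on the cube. One truncates its Chebyshev series.

**Restriction to a line.** For $\theta\in\partial\mathcal Z$, substitute $z_j=x_j\theta$ with scalar $x_j$, and keep the same symbols. The atoms of $\mu$ become $t_c=\theta^\top\xi_c\in I:=\theta^\top\Xi=[\alpha,\beta]$. Since $\mu$ has at most $C$ atoms,
$$\Delta(\partial)L_{C+1}=0.\tag{1}$$

### B.2 Key Lemmas

**Lemma 1 (Moment bound).** Fix $n$ and $r$, and let $\epsilon:=\mathsf d_k(P^{(n)},\widetilde P^{(n)})+e^{-bk}$ with $b$ small enough. Then
$$\|D_n\|_{C^r}\le Bk^A\epsilon,\qquad\|u-1\|_\infty\le B(\|v\|_\infty+\epsilon).$$

*Proof.* Write $P:=P^{(1)}$ and $R:=L_n/\prod_j\ell(z_j)$, so that $P^{(n)}=R\,P^{\otimes n}$. Let $R_0,\widetilde R_0$ be approximations of $R,\widetilde R$ from (P2), of degree at most $k/2$. Set $p:=\widetilde R_0-R_0$.

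Exchanging one factor at a time gives $\mathsf d_k(P^{\otimes n},\widetilde P^{\otimes n})\le n\epsilon$. Consecutive terms in the following list therefore differ by at most $B\epsilon\|p\|_\infty$:
$$P^{\otimes n}(p\widetilde R_0),\quad\widetilde P^{\otimes n}(p\widetilde R_0),\quad\widetilde P^{(n)}p,\quad P^{(n)}p,\quad P^{\otimes n}(pR_0).$$
Thus $P^{\otimes n}(p^2)\le B\epsilon\|p\|_\infty$. Since $P$ is at least $b$ times Lebesgue measure, (P1) gives $\|p\|_{C^r}\le Bk^A\epsilon$. The first claim follows from $D_n=(\widetilde R-R)\prod_j\tilde\ell(z_j)$.

Next, (P2) and the centering of $\widetilde G$ give
$$\int(1,z)\,u^{-1}dG=\int(1,z)\,\tilde\ell^{-1}dP=\int(1,z)\,\tilde\ell^{-1}d\widetilde P+O(\epsilon)=(1,0)+O(\epsilon).$$
Hence the gradient of $(a_0,a_1)\mapsto\int e^{-a_0-a_1^\top z}dG$ at our $(a_0,a_1)$ is within $B(\|v\|_\infty+\epsilon)$ of its gradient at the origin. By Assumption 1, this function is uniformly strongly convex on bounded sets. So $|a_0|+|a_1|\le B(\|v\|_\infty+\epsilon)$, which gives the second claim. ∎

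**Lemma 2 (Two-sample inverse bound).** If $\|D_2\|_\infty\le\epsilon$ and $\epsilon$ is sufficiently small, then
$$\|v\|_\infty\le B\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}.$$

*Proof.* Restrict to a line. All constants will be uniform in $\theta$. The $L^2(\mathbb S)$ norm of a linear form in $\pi$ is equivalent to the norm of its coefficients. Since $\Xi$ contains a ball, there is an interval $J\subset I$ of length $\kappa$ such that, for every continuous complex $\phi$,
$$\int\phi(s_1)\overline{\phi(s_2)}\,d\Lambda_2=\mathbb E\Big|\sum_c\pi_ce^{\gamma_G(\xi_c)}\phi(t_c)\Big|^2\ge b\int_J|\phi|^2.\tag{2}$$
In particular, for all $x\in\mathbb C$,
$$e^{-B(1+|x|)}\le L_2(x,\bar x),\ \widetilde L_2(x,\bar x)\le e^{B(1+|x|)}.\tag{3}$$

The two-constants theorem, applied in each variable, gives $|D_2|\le B\epsilon^{b_0}$ on a fixed bidisc about $0$, for a constant $b_0>0$. Let $k$ be the largest integer with $\epsilon^{b_0}\le k^{-3k}$, so that $k\asymp\log(1/\epsilon)/\log\log(1/\epsilon)$. The Taylor coefficients of $D_2$ of total degree $r$ are at most $B^{r+1}k^{-3k}$.

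For $j\le k$, let $\phi_j(s):=\partial_x^j[e^{sx}u(x)]_{x=0}$. This is a real polynomial of degree $j$, and
$$\int\phi_j(s_1)\phi_j(s_2)\,d\Lambda_2=\partial_x^j\partial_y^j(\widetilde L_2-D_2)(0,0)\le B^{j+1}.$$
Using (2) and expanding $\phi_j$ in the Legendre polynomials of $J$, we obtain
$$|u^{(j)}(0)|=|\phi_j(0)|\le B^{j+1},\qquad j\le k.\tag{4}$$

Let $u_k$ be the degree-$k$ Taylor polynomial of $u$, and put $D^*:=\widetilde L_2-L_2\,u_k(x)u_k(y)$. On $|x|,|y|\le\varrho$, the homogeneous part of $D^*$ of degree $r$ is at most $B(B\varrho)^r/r!$, by (4). For $r\le k$ it agrees with that of $D_2$, so it is also at most $B(B\varrho)^rk^{-3k}$. Taking $\varrho=b_1k$ with a small constant $b_1$ and summing gives $|D^*|\le e^{-k}$ for large $k$.

Now set $y=\bar x$ and use (3), decreasing $b_1$ if necessary. On $|x|\le b_1k$, the polynomial $u_k$ has no zeros and $|\log|u_k||\le Bk$. The Borel–Carathéodory and Cauchy inequalities give $|(\log u_k)''|\le B/k$ on $[-1,1]$.

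Finally, the Taylor coefficients of $\tilde\ell-\ell u_k$ vanish through degree $k$ and are at most $B^{r+1}/r!$ in degree $r>k$. Hence $|u-u_k|\le e^{-k}$ on $[-1,1]$. Since $u$ and $u_k$ agree to first order at $0$, we get $|v|\le B/k$ on $[-1,1]$. These segments cover $\mathcal Z$. ∎

**Lemma 3 (Rigidity).** Let $n=C+1$, fix a pair in $\mathcal M_\kappa$, and restrict to a line. Suppose that $w$ is analytic near $0$ and that, near the origin,
$$\Delta(\partial)\Big[L_n(x)\sum_{j=1}^nw(x_j)\Big]=0.\tag{5}$$
Then $w$ is affine.

*Proof.* Restrict $\Lambda_n$ to the set where $s_1=s_2$ and $s_2,\dots,s_n$ are distinct. In the coordinates $t=(s_2,\dots,s_n)$, this measure has a density $\omega(t)$. It is the image under $(\xi_c)\mapsto(\theta^\top\xi_c)$ of the density
$$C!\;e^{\gamma_G(\xi_1)+\sum_c\gamma_G(\xi_c)}\int_{\mathbb S}\pi_1\Big(\prod_c\pi_c\Big)f(\pi,\xi)\,d\pi\qquad\text{on }\Xi^C.$$
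The displayed density is positive and Lipschitz on a convex body, so its extension by zero has bounded variation. Consequently:

- $\omega>0$ almost everywhere on $I^C$, and $\omega=0$ outside $I^C$;
- the Fourier transform of any polynomial times $\omega$ is $O(1/|T|)$ at frequency $T$.

Let $\omega_c(t)$ denote $\omega$ with $t_c$ moved to the first position. Define $p_r$ and $H_r$ by
$$\lambda\prod_{c\ge2}(\lambda+t_1-t_c)=\sum_{r=1}^Cp_r(t)\lambda^r,\qquad H_r(y):=\int e^{y^\top t}\Delta(t)p_r(t)\omega(t)\,dt .$$
We have
$$\Delta(\partial)[e^{x^\top s}w(x_1)]=e^{x^\top s}\Delta(s_2,\dots,s_n)\prod_{l\ge2}(\partial+s_1-s_l)\,w(x_1).$$
This vanishes unless $s_2,\dots,s_n$ are distinct. In that case, $s_1$ equals exactly one of them, $\Lambda_n$-almost everywhere. Integrating and using antisymmetry turns (5) into
$$\sum_{j<l}(-1)^{j+l+1}\sum_{r=1}^CH_r(x_j+x_l,\,x_{-jl})\,\big[w^{(r)}(x_j)-w^{(r)}(x_l)\big]=0,\tag{6}$$
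where $x_{-jl}$ lists the remaining coordinates in order.

*Step 1: $w$ is entire.* For fixed $y=(x_2,\dots,x_n)$ near $0$, equation (6) is an inhomogeneous linear differential equation in $x_1$ with entire coefficients. Its leading coefficient is
$$\int e^{y^\top t}\Delta(t)\sum_ce^{x_1t_c}\omega_c(t)\,dt .$$
Fix any $x_1\in\mathbb C$. On the part of $I^C$ where $|x_1|\max_c|t_c-t_1|<1$, the sum $\sum_ce^{x_1(t_c-t_1)}\omega_c(t)$ has positive real part almost everywhere. By uniqueness of Laplace transforms, the leading coefficient is nonzero for some $y$ arbitrarily near $0$. Thus every point of $\mathbb C$ is a regular point of one of these equations. The Taylor series of $w$ can therefore have no singularity on a finite circle of convergence. So $w$ is entire, and (5) and (6) hold on $\mathbb C^n$.

*Step 2: $w$ grows polynomially on the imaginary axis.* We claim that $H_1(\zeta,\cdot),\dots,H_C(\zeta,\cdot)$ are linearly independent for some $\zeta$. Otherwise, for every $\zeta\in\mathbb N$ there is a unit vector $a(\zeta)$ such that
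$$\int e^{\zeta t_1}\Delta(t)\sum_ra_r(\zeta)p_r(t)\,\omega(t)\,dt_1=0$$
for almost every $(t_2,\dots,t_C)\in I^{C-1}$. Let $\zeta\to\infty$ along a subsequence on which $a(\zeta)\to a$. After normalization, $e^{\zeta t_1}\omega(t)\,dt_1$ converges to $\delta_\beta$. Hence $\sum_ra_rp_r(\beta,\cdot)\equiv0$. This is impossible because $p_r(\beta,\cdot)$ has degree exactly $C-r$.

The determinant of $\mathbf H(\zeta):=[H_r(\zeta,y^j)]_{j,r\le C}$ is therefore a nonzero entire function of $(\zeta,y^1,\dots,y^C)$. Fix a purely imaginary point at which it is nonzero. Evaluating (6) at the $C$ points $(x_1,x_2,y^j)$ and isolating the pair $\{1,2\}$ gives
$$\mathbf H(x_1+x_2)\,\big(w^{(r)}(x_1)-w^{(r)}(x_2)\big)_{r=1}^C=\mathbf e(x_1,x_2).\tag{7}$$
Here $\mathbf e$ is a linear combination of $1$, $w^{(r)}(x_1)$ and $w^{(r)}(x_2)$ for $1\le r\le C$. In each function $H_r$ that appears in $\mathbf e$, one argument contains $x_1$ but not $x_2$. At $(x_1,x_2)=(\mathrm iT,\zeta-\mathrm iT)$, the coefficients of $\mathbf e$ and their first derivatives are therefore $O(1/|T|)$. At this point, define
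$$N:=1+\sum_{j=1}^2\sum_{r=1}^C|w^{(r)}(x_j)|,\qquad N_+:=\sum_{j=1}^2\sum_{r=2}^{C+1}|w^{(r)}(x_j)|.$$
Multiply (7) by $\mathbf H(x_1+x_2)^{-1}$ and differentiate in $x_1$ and in $x_2$ separately. This yields $N_+=O((N+N_+)/|T|)$, so $N_+=O(N/|T|)$ for large $|T|$. Since $|dN/dT|\le N_+$ almost everywhere, Gronwall's inequality shows that $N$ grows at most polynomially. The same then holds for $w(\mathrm iT)$.

*Step 3: $w$ is a polynomial.* By Step 2, $w(\mathrm iT)$ is the Fourier transform, with kernel $e^{\mathrm iTs}$, of a tempered distribution $\nu$. Writing $*_j$ for convolution in coordinate $j$, equation (5) becomes
$$\Delta(s)\sum_j\nu*_j\Lambda_n=0.\tag{8}$$
Take $\phi\in C_c^\infty(\mathbb R\setminus I)$, and a test function $\chi$ supported on interior points of $I^C$ with distinct coordinates. Test (8) against $\phi(s_1)\chi(s_2,\dots,s_n)/\Delta(s)$. The terms with $j\ge2$ vanish, since they are supported where $s_1\in I$. With the smooth function $F(t):=\langle\nu,\phi(t+\cdot)\rangle$, the remaining term gives
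$$\sum_cF(t_c)\,\omega_c(t)=0\quad\text{almost everywhere on }I^C.$$
If $F(t_0)\ne0$ at an interior point of $I$, this sum divided by $F(t_0)$ has positive real part near $(t_0,\dots,t_0)$, a contradiction. Hence $\nu$ vanishes on $(\mathbb R\setminus I)-t_0$ for every interior $t_0$. These open sets cover $\mathbb R\setminus\{0\}$. Thus $\nu$ is supported at $0$, and $w$ is a polynomial.

*Step 4: $w''=0$.* Equation (8) now says that $\int\sum_jw(\partial_j)\Phi\,d\Lambda_n=0$ whenever $\Phi$ is $\Delta$ times a test function. Let $t_0$ be the midpoint of $I$. Take $\phi\in C_c^\infty(t_0,\infty)$ and a nonzero test function $\chi\ge0$ supported on points of $(\alpha,t_0)^{C-1}$ with distinct coordinates. If $C=1$, take $\chi=1$. Use
$$\Phi(s)=(s_1-s_2)^2\,\phi\Big(\frac{s_1+s_2}2\Big)\chi(s_3,\dots,s_n),$$
multiplied by a cutoff in $s_1-s_2$ that equals $1$ near $0$ and keeps $s_1,s_2>t_0$. This function is smoothly divisible by $\Delta$. On its support, $\Lambda_n$ is concentrated on $s_1=s_2$. Leibniz's rule gives
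$$2\int\big[w''(\partial/2)\phi\big](t_1)\,\bar\omega(t_1)\,dt_1=0,\qquad\bar\omega(t_1):=\int\omega(t)\chi(t_2,\dots,t_C)\,dt_2\cdots dt_C .$$
If $w''\not\equiv0$, then $\bar\omega$ solves a nontrivial constant-coefficient differential equation on $(t_0,\infty)$, so it agrees almost everywhere with an analytic function. But $\bar\omega$ is positive almost everywhere on $(t_0,\beta)$ and vanishes beyond $\beta$. Hence $w''\equiv0$. ∎

**Lemma 4 (Lipschitz inverse bound).** With $n=C+1$ and $r_*:=C^2+C+1$, any two pairs in $\mathcal M_\kappa$ satisfy
$$\|v\|_\infty\le B\big(\|D_2\|_\infty+\|D_n\|_{C^{r_*}}\big).$$

*Proof.* Suppose not. Then there is a sequence of pairs of models and of lines such that $\delta:=\|v\|_{C^{2C}[-1,1]}>0$ on the line, while $\|D_2\|_\infty+\|D_n\|_{C^{r_*}}=o(\delta)$. We suppress the sequence index. By compactness, assume that $(G,\Pi,\theta)$ converges. Then $L_n$ converges locally uniformly with all its derivatives.

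Since $\delta$ is bounded, $\|D_2\|_\infty\to0$, and Lemma 2 gives $\|v\|_\infty\to0$. The uniform holomorphic bounds on $v$ then give $\delta\to0$.

The operator $\Delta(\partial)$ commutes with multiplication by any function of $\sum_jx_j$. Applying (1) to $\widetilde L_n$ therefore yields
$$\Delta(\partial)\big[L_ne^{\sum_jv(x_j)}\big]=-e^{-na_0-a_1^\top\theta\sum_jx_j}\,\Delta(\partial)D_n.\tag{9}$$
Apply $\partial_1^{C+1}\Delta(\partial_2,\dots,\partial_n)$ and set $x_2=\dots=x_n=0$. The right side involves at most $r_*$ derivatives of $D_n$, so it is $o(\delta)$. On the left, the terms containing no derivative of $v$ cancel by (1). The only derivative of $v$ of order above $2C$ is $v^{(2C+1)}(x_1)$. Hence, uniformly on $[-1,1]$,
$$\big[W(x_1)+O(\delta)\big]v^{(2C+1)}(x_1)=O(\delta),\qquad W(x_1):=\int e^{x_1s_1}\Delta(s_2,\dots,s_n)^2\,d\Lambda_n .$$
The functions $W$ converge uniformly to a strictly positive limit. Thus $v/\delta$ is bounded in $C^{2C+1}$, and a subsequence converges in $C^{2C}$ to some $w$ with
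$$\|w\|_{C^{2C}}=1,\qquad w(0)=w'(0)=0.$$

Subtract (1) from (9), divide by $\delta$, and pass to the limit. This gives (5) on $[-1,1]^n$ for the limiting model. Applying $\Delta(\partial_2,\dots,\partial_n)$ to (5) at $x_2=\dots=x_n=0$ gives a linear differential equation for $w$ with analytic coefficients and leading coefficient $W>0$. So $w$ is analytic on $(-1,1)$. By Lemma 3 it is affine, hence zero, which is a contradiction. ∎

**Lemma 5 (Hiding a change of baseline).** Let $(G,\Pi)\in\mathcal M_{2\kappa}$. Let $q(z)$ be the square of the first coordinate of $z$ minus its $L^2$ projection onto affine functions, under the law of $h$ given by $G$. There are constants $A,B,b$ such that the following holds for all $k\ge1$ and $\sigma>0$ with $\eta:=\sigma k^A\le b$. For $\widetilde G:=(1+\sigma q(h))G$, there is a law $\widetilde\Pi$ with $(\widetilde G,\widetilde\Pi)\in\mathcal M_\kappa$ such that:

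1. $|d\widetilde\Pi/d\Pi-1|\le B\eta$;
2. the two laws of $C$ inputs from one client are within $B2^{-k}$ in total variation.

*Proof.* Since $q$ is orthogonal to affine functions, $\widetilde G$ is a centered probability measure. For small $\sigma$ it satisfies Assumption 1, and $|\gamma_{\widetilde G}-\gamma_G|\le B\sigma$.

Let $V$ be the space of real polynomials on $\Xi^C$ of degree at most $k$ that are symmetric in their $C$ vector arguments. For $p\in V$, define
$$(\mathcal Tp)(\pi,\xi):=\int p\,d\tilde\mu^{\otimes C},\qquad\tilde\mu:=\sum_c\pi_ce^{\gamma_{\widetilde G}(\xi_c)}\delta_{\xi_c}.$$
This is a homogeneous polynomial of degree $C$ in $\pi$. Its coefficient of $\pi_1\cdots\pi_C$ is $C!\,e^{\sum_c\gamma_{\widetilde G}(\xi_c)}p(\xi)$. This is the step that needs at least as many components as samples. Equivalence of norms on homogeneous polynomials gives $\int_{\mathbb S}(\mathcal Tp)^2d\pi\ge b\,p(\xi)^2$. By (P1),
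$$\|p\|_{C^1(\Xi^C)}\le Bk^A\|\mathcal Tp\|_{L^2(\Pi)}.\tag{10}$$

Also by (P1), each operator $q(\nabla_j)$ has norm at most $Bk^4$ on polynomials of degree at most $k$, for the supremum norm on $\Xi^C$. So $U:=\prod_{j=1}^C(1+\sigma q(\nabla_j))^{-1}$ is defined by Neumann series, and $\|U-\mathrm{Id}\|\le B\sigma k^4$. Consequently, the linear functional
$$\mathcal L(p):=\int Up\,d\Lambda_C-\int\mathcal Tp\,d\Pi$$
satisfies $|\mathcal L(p)|\le B\sigma k^4\|p\|_\infty$ on $V$.

By (10) and Riesz representation in $\mathcal TV\subset L^2(\Pi)$, there is $\psi=\mathcal Tp_0$ such that
$$\int\psi\,\mathcal Tp\,d\Pi=\mathcal L(p)\ \text{ for all }p\in V,\qquad\|\psi\|_{L^2(\Pi)}\le B\sigma k^A.$$
Apply (10) to $p_0$. After enlarging $A$, the supremum and Lipschitz norms of $\psi$ are at most $B\eta$. Set $\widetilde\Pi:=(1+\psi)\Pi/a$, where $a:=1+\Pi\psi$. For small $\eta$, this law satisfies Assumption 2 and claim 1.

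By construction, $a\int p\,d\widetilde\Lambda_C=\int Up\,d\Lambda_C$ for all $p\in V$. For any $g$ analytic at $0$, Leibniz's rule gives $p(\nabla_z)[e^{s^\top z}g(z)]_{z=0}=(g(\nabla)p)(s)$. Hence the symmetric functions
$$a\widetilde L_C(z)\qquad\text{and}\qquad L_C(z)\prod_j(1+\sigma q(z_j))^{-1}$$
have the same Taylor polynomial of degree $k$. Both are holomorphic and bounded by $B$ on the polydisc of radius $2$. The Schwarz lemma along complex lines bounds their difference on $\mathcal Z^C$ by $B2^{-k}$.

Evaluate both functions at the embeddings and multiply by $\widetilde G^{\otimes C}$. The first becomes $a$ times the new law of $C$ inputs, and the second becomes the original law. Comparing total masses gives $|a-1|\le B2^{-k}$, and claim 2 follows. ∎

### B.3 Proof of Theorem 1

Stationarity of $\widetilde Q_2$ in $(\gamma_{ic},\xi_{ic})$ reads
$$\tau_{ic}\sum_{i',j}r_{i'j}e^{\gamma_{ic}+\xi_{ic}^\top h_{i'j}}(1,h_{i'j})=\sum_jw_{ijc}(1,h_{ij}).$$
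For $\tau_{ic}>0$, the tilt $\widehat G_{\xi_{ic}}$ of the EL baseline therefore has masses $r_{i'j}e^{\gamma_{ic}+\xi_{ic}^\top h_{i'j}}$. Summing gives
$$\sum_{i,c}\tau_{ic}\widehat G_{\xi_{ic}}=\sum_{i,j}\delta_{x_{ij}},\qquad\sum_c\tau_{ic}\,\widehat G_{\xi_{ic}}h=\sum_jh_{ij}\quad\text{for each }i.\tag{11}$$
Tilting $\widehat G$ preserves (11) after a common translation of the $\xi_{ic}$. From now on we identify measures with their images under $h$.

By the strong law for independent bounded variables, the following hold almost surely:

- the pooled empirical law converges weakly to $P^{(1)}$;
- for every rational $\delta>0$, the clients whose embeddings all have first coordinate above $1-\delta$ hold a share of the samples with positive limit inferior.

On this event, suppose that $\widehat G\to G$ weakly along a subsequence. Let $\hat\lambda:=\sum_{i,c}\tau_{ic}\delta_{\xi_{ic}}/\sum_in_i$.

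*The measures $\hat\lambda$ are tight.* Put $\mathcal Z_\delta:=[-1+\delta,1-\delta]^d$. Each corner cube of side $\delta/2$ eventually has $\widehat G$-mass bounded below. Comparing with the corner given by the signs of $\xi$ yields $\widehat G_\xi(\mathcal Z_\delta)\le B_\delta e^{-\delta|\xi|_1/2}$. This is at most $1/2$ once $|\xi|$ exceeds some $R_\delta$. The first identity in (11) gives
$$\limsup\hat\lambda(|\xi|>R_\delta)\le2P^{(1)}(\mathcal Z\setminus\mathcal Z_\delta).$$
The right side tends to $0$ with $\delta$, because $P^{(1)}$ has a density.

*Every limit is supported on $\Xi$.* Pass to a subsequence with $\hat\lambda\to\lambda$. For continuous $\varphi$, we have $\widehat G_\xi\varphi\to G_\xi\varphi$ locally uniformly in $\xi$. So (11) gives $\int G_\xi\,\lambda(d\xi)=P^{(1)}$. Thus the Laplace transform of $e^{\gamma_G}\lambda$ equals $\ell$ almost everywhere on $\mathcal Z$. By convexity it is finite, and hence continuous, on the interior. Uniqueness of Laplace transforms gives $e^{\gamma_G}\lambda=\Lambda_1$, which is supported on $\Xi$.

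*Contradiction.* Let $\Xi^+$ be a compact neighborhood of $\Xi$. Choose a rational $\delta>0$ such that the mean of the first coordinate under $G_\xi$ is at most $1-3\delta$ for all $\xi\in\Xi^+$. The corresponding means under $\widehat G_\xi$ are eventually at most $1-2\delta$. By the second identity in (11), a client whose embeddings all have first coordinate above $1-\delta$ places at least half of its total responsibility outside $\Xi^+$. Hence $\liminf\hat\lambda(\mathbb R^d\setminus\Xi^+)>0$, contradicting $\lambda(\Xi)=1$. ∎

### B.4 Proofs of Theorems 2 and 3

**Upper bounds.** Consider FedTIE of order $n$, with $M\ge1$ clients taking part in the local step. Expand polynomials in the orthonormal Legendre basis of $\mathcal Z^n$. There are at most $Bk^A$ basis elements of degree at most $k$, each bounded by $Bk^A$. A polynomial bounded by $1$ has bounded coefficients in this basis. Hence $\mathbb E\,\mathsf d_k(\widehat P^{(n)},P^{(n)})\le Bk^AM^{-1/2}$. By the triangle inequality, the fitted model satisfies
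$$\mathbb E\,\mathsf d_k(\widetilde P^{(n)},P^{(n)})+e^{-bk}\le B(\log m)^AM^{-1/2}.\tag{12}$$
The same bound holds for the two-sample marginals.

The estimate $\widehat G\varphi$ is the ratio of the pooled averages of $\varphi/\tilde\ell(h)$ and $1/\tilde\ell(h)$. Replacing $\tilde\ell$ by $\ell$ changes it by at most $B\|u-1\|_\infty$. After this replacement, the averages have means $G\varphi$ and $1$ and variances at most $B/m$, and the denominator is bounded below. Therefore
$$\mathbb E|\widehat G\varphi-G\varphi|\le B\,\mathbb E\|u-1\|_\infty+Bm^{-1/2}.\tag{13}$$

For $n=C+1$ and $M=m_+$, Lemmas 1 and 4 and (12) give $\mathbb E\|u-1\|_\infty\le B(\log m)^Am_+^{-1/2}$. With (13), this proves the upper bound of Theorem 2. The case $m_+=0$ is trivial because the loss is bounded.

For $n=2$ and $M=m$, Lemma 1, (12) and Markov's inequality give $\|D_2\|_\infty\le m^{-1/4}$ outside an event of probability at most $B(\log m)^Am^{-1/4}$. Since $v$ is uniformly bounded, Lemma 2 gives $\mathbb E\|v\|_\infty\le B\log\log m/\log m$. Lemma 1 and (13) now prove Theorem 3.

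**Lower bound.** Take the two models of Lemma 5. For a client with $n_i\le C$, the squared Hellinger distance between the two laws of its data is at most $B2^{-k}$. For any other client, the joint likelihood ratio of its parameters and inputs is $1+O(\eta)$, since $n_i\le\bar n$ and $\sigma\le\eta$. Its squared Hellinger distance is thus at most $B\eta^2$.

By independence across clients, the squared Hellinger distance between the two full experiments is at most
$$B\big(m2^{-k}+m_+\eta^2\big).$$
Choose $k=\lceil\log_2m\rceil+k_0$ and $\eta=\eta_0/\sqrt{1+m_+}$, with constants $k_0$ large and $\eta_0$ small. The two experiments are then within $1/2$ in total variation.

For $\varphi:=q(h)/\|q\|_\infty$, Assumption 1 gives
$$|\widetilde G\varphi-G\varphi|=\sigma\,\frac{G(q(h)^2)}{\|q\|_\infty}\ge b\sigma .$$
Le Cam's two-point inequality yields
$$\mathfrak R\ge b\sigma=b\,\eta k^{-A}\ge\frac{b\,(\log m)^{-A}}{\sqrt{1+m_+}},$$
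which is the lower bound of Theorem 2. ∎
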